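# Risk Aversion and Monotonic Technology Adoption: An Exact Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the technology adoption model of Smith and Ulu (2017), an expected-utility maximizer repeatedly chooses whether to adopt a technology, reject it, or buy a signal about its benefit. They showed that a likelihood-ratio improvement in beliefs preserves the optimality of adoption if signals have monotone likelihood ratios, absolute risk aversion is decreasing, and risk tolerance exceeds the worst possible loss. We replace these utility assumptions with a necessary and sufficient condition. For any strictly increasing utility and any set of possible benefits, the adoption policy is monotonic for all monotone-likelihood-ratio signals and all horizons up to a given length if and only if an explicit inequality, involving two losses and one gain, holds at each relevant wealth level. When the inequality fails, some two-period problem has a policy that alternates infinitely often between adopting and waiting as beliefs improve. With relative risk aversion $\gamma$ and unbounded gains, the largest permissible loss is, to within the cost of one signal, the fraction $1-\gamma^{-1/(\gamma-1)}$ of wealth net of information costs; the earlier bound gives $1/(1+\gamma)$. We also give exact conditions for the model with discounting and, separately, for the model with several information sources.

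**Keywords:** dynamic programming • Bayesian decision analysis • monotone policies

## 1. Introduction

A small manufacturer is offered a new production process. The process could double the value of her business or destroy much of it. She can install it now, decline it, or pay for a series of trials. Suppose she has decided to install it and then receives encouraging news. It would be surprising if this news persuaded her to postpone installation and order a trial. Yet a risk-averse manufacturer may be right to do so. For which preferences and stakes can this happen?

We study this question in the dynamic programming (DP) model of Smith and Ulu (2017, hereafter SU). A decision maker (DM) with utility function $u$ is uncertain about the benefit $\theta$ of a technology and can buy signals at a cost $c$ each. The signals have the monotone likelihood ratio (MLR) property. The adoption policy is *monotonic* if adoption remains optimal after any likelihood-ratio (LR) improvement in the prior. SU's main result, their Proposition 7.2, establishes monotonicity when $u$ has decreasing absolute risk aversion (DARA) and

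$$\tau_u(w_0+\underline\theta-c)\ge-\underline\theta. \tag{1}$$

Here $\tau_u$ is risk tolerance, $\underline\theta$ is the worst possible benefit, and $w_0$ is the wealth left after buying every available signal. With constant absolute risk aversion (CARA), they do not need (1). They also give nonmonotonic examples in which the worst outcome is ruinous or nearly so. The cases in between are left open.

Our main result, Proposition 5.1, closes this gap, assuming only that $u$ is strictly increasing. Monotonicity for all MLR signal processes and all horizons up to a given length is equivalent to an explicit *three-point condition*. Consequently, if monotonicity ever fails, it already fails in a problem with one binary signal and three possible benefits. From this condition we obtain the exact loss threshold for power utility with unbounded gains, and we identify all concave utilities that need no restriction on the stakes.

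The proof tracks the DM's *relative regret*: her expected regret under the optimal policy divided by her expected regret from adopting at once. Dividing by a scaling function is SU's idea. They use one scaling function for all periods and require each reward to be increasing relative to it. Our scaling function changes from period to period, and the individual rewards need not be increasing relative to it. The main new step, Proposition 4.1, uses the DM's option to reject to pass from one period's scale to the next.

After reviewing related work, we describe the model in Section 2 and collect facts about the LR order in Section 3. Section 4 introduces relative regret and the three-point condition, and Section 5 proves the main result. Section 6 applies it to particular utility functions. Section 7 treats discounting and multiple information sources.

### 1.1. Literature Review

The model originates with McCardle (1985). Ulu and Smith (2009) allowed general priors and proved that a risk-neutral DM has monotonic policies. Besides the result described above, SU prove monotonicity when information is free, when the DM is risk seeking, and when there are only two possible benefits. To our knowledge, theirs are the best previous conditions for this model.

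In statistics, Sobel (1953) and Brown et al. (1979) give sufficient conditions for Bayes sequential tests to be monotone when the risk is the sum of an error term and a sampling cost; see also Ekström and Wang (2021). Bäuerle and Rieder (2017) study partially observable stopping problems with general utility functions, including the effect of risk aversion on reservation levels. Lovejoy (1987) gives sufficient conditions for monotonicity results in partially observed DPs.

Our methods draw on monotone comparative statics (Karlin 1968, Milgrom and Shannon 1994, Athey 2002). We use tail integrals where one would usually use single crossing. This device underlies the interval dominance order of Quah and Strulovici (2009), which Krishnamurthy (2022) applies to Markov decision processes. With concave utility and unbounded gains, our condition reduces to the monotonicity of a ratio, in the spirit of the signed-ratio condition of Quah and Strulovici (2012).

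## 2. The Model

We first state SU's model and then give an example to which we return later. Throughout, "increasing" and "decreasing" are meant weakly.

### 2.1. The Model

The benefit $\theta$ lies in a Borel set $\Theta\subseteq\mathbb R$. A prior $\pi$ is written as a density with respect to a dominating measure, so discrete priors are included. We write $\mathbb E_\pi v$ for the expectation of $v(\tilde\theta)$ under $\pi$.

A signal $x\in X\subseteq\mathbb R$ costs $c\ge0$ and has likelihood $L(x\mid\theta)>0$. Signals are independent given $\theta$. The predictive and posterior distributions are

$$f(x;\pi)=\int L(x\mid\theta)\pi(\theta)\,d\theta,\qquad \Pi(\theta;\pi,x)=\frac{L(x\mid\theta)\pi(\theta)}{f(x;\pi)}.$$

With wealth $w$ and $k$ periods remaining, the value function satisfies $U_0(w,\pi)=u(w)$ and

$$U_k(w,\pi)=\max\begin{cases}\mathbb E_\pi u(w+\tilde\theta)&\text{(adopt)},\\ u(w)&\text{(reject)},\\ \mathbb E[U_{k-1}(w-c,\Pi(\pi,\tilde x))\mid f(\pi)]&\text{(wait)}.\end{cases}\tag{2}$$

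In a $T$-period problem, wealth with $j$ periods remaining is $w_j=w_0+jc$. Waiting is no better than rejecting when $k=1$, so $k=2$ is the shortest horizon at which information can be useful.

We assume throughout that $u$ is real-valued and strictly increasing on an interval containing all attainable wealth levels. As in SU, utilities are assumed integrable under all priors and posteriors considered.

When $u$ is twice differentiable with $u'>0$, its absolute risk aversion is $\rho_u=-u''/u'$ and its risk tolerance is $\tau_u=1/\rho_u$. Such a utility is DARA if $\rho_u$ is nonnegative and decreasing, and CARA if $\rho_u$ is a nonnegative constant.

### 2.2. An Illustrative Example

Let $u(w)=-10^4/w$, $w=101$, $c=1$, and $k=2$. The signal is either positive or negative. Table 1 gives the remaining data.

**Table 1.** Data for the Illustrative Example

| Benefit $\theta$ | $\pi_1$ | $\pi_2$ | Probability of a positive signal |
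|---|---|---|---|
| $-80$ | 0.020 | 0 | 0.950 |
| $-50$ | 0.245 | 0.250 | 0.950 |
| $100$ | 0.735 | 0.750 | 0.999 |

The prior $\pi_2$ is obtained from $\pi_1$ by ruling out the worst outcome. Rejecting yields $-99.010$ under either prior. Under $\pi_1$, adopting yields $-94.130$ and waiting yields $-94.162$, so the DM adopts. Under $\pi_2$, adopting yields $-86.333$ and waiting yields $-86.288$, so she waits.

The reversal is of the kind SU found, although here final wealth never falls below 20.

## 3. Preliminaries

**Definition 3.1 (LR Order and Monotonic Policies).**

(i) $\pi_2\succeq_{LR}\pi_1$ if $\pi_2(\theta')\pi_1(\theta)\ge\pi_2(\theta)\pi_1(\theta')$ whenever $\theta'\ge\theta$. A function of the prior is *LR-increasing* if it respects this order.

(ii) A signal process is *MLR* if $L(\cdot\mid\theta')\succeq_{LR}L(\cdot\mid\theta)$ whenever $\theta'\ge\theta$.

(iii) The adoption policy is *monotonic at* $(k,w)$ if, whenever adoption attains the maximum in (2) with prior $\pi_1$, it also does so with every $\pi_2\succeq_{LR}\pi_1$.

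The following facts are standard; see SU, Proposition 3.1.

**Proposition 3.1 (Properties of the LR Order).** *Let $\pi_2\succeq_{LR}\pi_1$.*

(i) *$\mathbb E_{\pi_2}v\ge\mathbb E_{\pi_1}v$ for every increasing, integrable $v$.*

(ii) *If the signal process is MLR, then $f(\pi_2)\succeq_{LR}f(\pi_1)$, and $\Pi(\pi_2,x_2)\succeq_{LR}\Pi(\pi_1,x_1)$ whenever $x_2\ge x_1$.*

We need two further tools. The first is a variant of SU's Proposition 6.2(ii) that allows the scaling function to vanish at high values of $\theta$.

**Proposition 3.2 (Updating Preserves Increasing Ratios).** *Suppose the signal process is MLR. Let $V(\pi)=\lambda(\pi)\,\mathbb E_\pi s$, where $s\ge0$ is integrable and $\lambda$ is bounded and LR-increasing. Then*

$$Q(\pi)=\frac{\mathbb E[V(\Pi(\pi,\tilde x))\mid f(\pi)]}{\mathbb E_\pi s}$$

*is LR-increasing on the priors with $\mathbb E_\pi s>0$.*

**Proof.** See Appendix A.1. □

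The second is a form of summation by parts. Call $A\subseteq\Theta$ an *upper set* if it contains every point of $\Theta$ that exceeds one of its members.

**Proposition 3.3 (Nonnegative Upper Tails).** *Let $\pi_2\succeq_{LR}\pi_1$, and suppose $\pi_1$ gives positive probability to $\{\theta\ge0\}$. Let $\phi$ be integrable under both priors and nonnegative for $\theta\ge0$. If $\mathbb E_{\pi_1}[\phi\mathbf 1_A]\ge0$ for every upper set $A$, then $\mathbb E_{\pi_2}\phi\ge0$.*

**Proof.** See Appendix A.1. □

## 4. Regret and Relative Regret

### 4.1. The Regret Recursion

A DM who knew $\theta$ would obtain $u(w+\theta^+)$, where $\theta^+=\max\{\theta,0\}$. We measure regret against this benchmark. The regrets from adopting, from rejecting, and from paying for one signal are, respectively,

$$\begin{aligned}b_w(\theta)&=u(w+\theta^+)-u(w+\theta),\\ g_w(\theta)&=u(w+\theta^+)-u(w),\\ d_w(\theta)&=u(w+\theta^+)-u(w-c+\theta^+).\end{aligned}$$

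When $w$ is fixed, we drop the subscript and write $\hat b=b_{w-c}$, $\hat g=g_{w-c}$, and $\kappa=u(w)-u(w-c)$. Because $u$ is strictly increasing, these functions have the following properties.

- **(P1)** $b$ and $\hat b$ are decreasing, positive for $\theta<0$, and zero for $\theta\ge0$.
- **(P2)** $g$ and $\hat g$ are increasing, zero for $\theta\le0$, and positive for $\theta>0$.
- **(P3)** $d\ge0$, and $d(\theta)=\kappa$ for $\theta<0$. Also, $b(\theta)>\kappa$ if and only if $\theta<-c$.

Let $R_k(w,\pi)=\mathbb E_\pi u(w+\tilde\theta^+)-U_k(w,\pi)$ be the optimal expected regret. Then $R_1(w,\pi)=\min\{\mathbb E_\pi b,\mathbb E_\pi g\}$. For $k\ge2$, iterated expectations in (2) give

$$R_k(w,\pi)=\min\begin{cases}\mathbb E_\pi b&\text{(adopt)},\\ \mathbb E_\pi g&\text{(reject)},\\ \mathbb E_\pi d+\mathbb E[R_{k-1}(w-c,\Pi(\pi,\tilde x))\mid f(\pi)]&\text{(wait)}.\end{cases}\tag{3}$$

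Hence $0\le R_k\le\mathbb E_\pi b$ for $k\ge1$. Define the *relative regret* by

$$\lambda_k(w,\pi)=\frac{R_k(w,\pi)}{\mathbb E_\pi b},$$

with $\lambda_k=1$ if $\mathbb E_\pi b=0$. In all cases $R_k=\lambda_k\,\mathbb E_\pi b$ and $0\le\lambda_k\le1$. Adoption is optimal exactly when $\lambda_k=1$.

### 4.2. The Three-Point Condition

Consider a bad technology, $\theta<0$, and a test that mistakenly passes it with probability $q$. Buying and following the test gives regret $\kappa+q\hat b(\theta)$, whereas adopting immediately gives $b(\theta)$. The two are equal when $q$ is the *break-even pass rate*

$$p_w(\theta)=\frac{b(\theta)-\kappa}{\hat b(\theta)}=\frac{u(w-c)-u(w+\theta)}{u(w-c)-u(w-c+\theta)}.\tag{4}$$

**Definition 4.1 (Three-Point Condition).** The *three-point condition* holds at $w$ if

$$p_w(\theta_1)\ \ge\ p_w(\theta_2)-\frac{d(\theta_3)}{g(\theta_3)}\,\frac{b(\theta_2)}{\hat b(\theta_2)}\tag{5}$$

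for all $\theta_1,\theta_2,\theta_3\in\Theta$ with $\theta_1<\theta_2<-c$ and $\theta_3>0$.

Without its last term, (5) says that a pass rate low enough to help against one loss also helps against any larger loss. The last term excuses tests so weak that they beat adoption only when rejection is better still. The condition involves neither the prior nor the signal process.

### 4.3. A One-Period Comparison

The next result links the scale $\hat b$ of the following period to the scale $b$ of the current period. Its proof uses only (P1)–(P3) and (5).

**Proposition 4.1 (Changing Scales).** *Suppose the three-point condition holds at $w$. Let $q\ge0$ and $0<\lambda\le1$, and put $\phi=d+q\hat b-\lambda b$. If*

$$\mathbb E_{\pi_1}\phi\ge0\qquad\text{and}\qquad\mathbb E_{\pi_1}g\ge\lambda\,\mathbb E_{\pi_1}b>0,$$

*then $\mathbb E_{\pi_2}\phi\ge0$ for every $\pi_2\succeq_{LR}\pi_1$.*

**Proof.** Since $\mathbb E_{\pi_1}g>0$, the prior $\pi_1$ gives positive probability to $\{\theta>0\}$. Define

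$$m=\inf_{\theta\in\Theta,\ \theta>0}\frac{d(\theta)}{g(\theta)}\ge0,\qquad N=\{\theta\in\Theta:\ \theta<0,\ \phi(\theta)<-m\lambda b(\theta)\}.$$

For $\theta\ge0$, we have $\phi=d\ge mg\ge0$.

We first show that $\phi(\theta_1)<0$ whenever $\theta_1\in\Theta$ lies below some $\theta_2\in N$. Membership in $N$ means

$$\kappa+q\hat b(\theta_2)<\lambda(1-m)b(\theta_2).$$

This forces $b(\theta_2)>\kappa$, so $\theta_2<-c$ and (5) applies. We then have

$$\begin{aligned}q&<\lambda\left[p_w(\theta_2)-m\frac{b(\theta_2)}{\hat b(\theta_2)}\right]-\frac{(1-\lambda)\kappa}{\hat b(\theta_2)}\\ &\le\lambda p_w(\theta_1)-\frac{(1-\lambda)\kappa}{\hat b(\theta_1)}=\frac{\lambda b(\theta_1)-\kappa}{\hat b(\theta_1)}.\end{aligned}$$

The first inequality rearranges the preceding display. The second uses (5), with the supremum taken over $\theta_3$, and $\hat b(\theta_1)\ge\hat b(\theta_2)$. Thus $\phi(\theta_1)<0$.

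Now let $A$ be an upper set. There are three cases.

(i) If $A$ contains no negative point, then $\phi\ge0$ on $A$.

(ii) If $A$ meets $N$, then $\phi<0$ outside $A$, so $\mathbb E_{\pi_1}[\phi\mathbf 1_A]\ge\mathbb E_{\pi_1}\phi\ge0$.

(iii) Otherwise, $A$ contains every nonnegative point of $\Theta$, and $\phi\ge-m\lambda b$ at the negative points of $A$. Therefore

$$\mathbb E_{\pi_1}[\phi\mathbf 1_A]\ge m\,(\mathbb E_{\pi_1}g-\lambda\,\mathbb E_{\pi_1}b)\ge0.$$

Every upper tail is nonnegative, and Proposition 3.3 gives the conclusion. □

## 5. Monotonicity of the Policies

SU's Proposition 5.1 shows that, with MLR signals and increasing utility, rejection remains optimal when the prior becomes LR-worse. We therefore concentrate on adoption.

### 5.1. Adoption Policies

The following is our main result.

**Proposition 5.1 (Exact Condition for Monotonic Adoption Policies).** *Fix a strictly increasing utility $u$, a set of benefits $\Theta$, a cost $c\ge0$, a horizon $T\ge2$, and wealth levels $w_j=w_0+jc$. The following are equivalent.*

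(i) *The three-point condition holds at $w_2,\dots,w_T$.*

(ii) *For every MLR signal process and all $1\le k\le j\le T$, the relative regret $\lambda_k(w_j,\cdot)$ is LR-increasing.*

(iii) *For every MLR signal process and all $1\le k\le j\le T$, the adoption policy is monotonic at $(k,w_j)$.*

(iv) *For every binary MLR signal process and all $2\le j\le T$, the adoption policy at $(2,w_j)$ is monotonic among the priors supported on any given three points of $\Theta$.*

**Proof.** Adoption is optimal exactly when $\lambda_k$ takes its largest possible value, 1, so (ii) implies (iii). Statement (iv) is a special case of (iii). Proposition 5.2 below shows that (iv) implies (i).

We prove that (i) implies (ii) by induction on $k$. Fix $w=w_j$ with $j\ge k$, let $\pi_2\succeq_{LR}\pi_1$, and put $\lambda=\lambda_k(w,\pi_1)$. If $\lambda=0$ or $\mathbb E_{\pi_2}b=0$, then $\lambda_k(w,\pi_2)\ge\lambda$ trivially. Otherwise, since $b$ is decreasing, $\mathbb E_{\pi_1}b\ge\mathbb E_{\pi_2}b>0$.

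Under $\pi_1$, every action has regret at least $\lambda\,\mathbb E_{\pi_1}b$. We must show that, under $\pi_2$, every action has regret at least $\lambda\,\mathbb E_{\pi_2}b$.

*Adopting.* This holds because $\lambda\le1$.

*Rejecting.* Since $g$ is increasing and $b$ is decreasing,

$$\mathbb E_{\pi_2}g\ge\mathbb E_{\pi_1}g\ge\lambda\,\mathbb E_{\pi_1}b\ge\lambda\,\mathbb E_{\pi_2}b.$$

These two cases settle $k=1$.

*Waiting.* For $k\ge2$, define

$$q_i=\frac{\mathbb E[R_{k-1}(w_{j-1},\Pi(\pi_i,\tilde x))\mid f(\pi_i)]}{\mathbb E_{\pi_i}\hat b},\qquad i=1,2.$$

The denominators are positive by (P1). The induction hypothesis and Proposition 3.2, with $s=\hat b$, give $q_2\ge q_1\ge0$.

The regret from waiting under $\pi_i$ is $\mathbb E_{\pi_i}[d+q_i\hat b]$. The lower bounds for waiting and rejecting under $\pi_1$ are therefore the two hypotheses of Proposition 4.1 with $q=q_1$. That proposition yields

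$$\mathbb E_{\pi_2}[d+q_2\hat b]\ge\mathbb E_{\pi_2}[d+q_1\hat b]\ge\lambda\,\mathbb E_{\pi_2}b.$$

Thus $\lambda_k(w,\pi_2)\ge\lambda$, which completes the induction. □

Taking $k=j$ in (iii) gives monotonicity in every period of the $T$-period problem. Note that the equivalence concerns all MLR signal processes and includes the shorter horizons $k<j$. A particular signal process may still yield a monotonic policy when (5) fails.

Two special cases are immediate. If $c=0$, then $p_w\equiv1$ and (5) holds. If $\Theta$ has at most one point below $-c$, the condition is vacuous. The latter case extends SU's two-outcome result to any number of gains and small losses.

### 5.2. Nonmonotonic Adoption Policies

We now show that every violation of (5) produces a counterexample. As in SU's Online Appendix B.1, we place a small mass on a low outcome that shares its likelihood with the next-lowest outcome. Here the low outcome need not be ruinous.

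**Proposition 5.2 (Alternating Policies).** *Suppose (5) fails at $w$ for some admissible $\theta_1,\theta_2,\theta_3$. Then there are a binary MLR signal process and priors $\pi_1\preceq_{LR}\pi_2\preceq_{LR}\cdots$ on these three points with the following property. At $(2,w)$, adopting is uniquely optimal with $\pi_n$ for odd $n$, and waiting is uniquely optimal for even $n$.*

**Proof.** A violation requires $c>0$, in which case $0<p_w(\theta)<1$ for $\theta<-c$. Choose $q$ strictly between the two sides of (5), so that $0<q<1$. Let

$$L(+\mid\theta)=\begin{cases}q,&\theta\le0,\\1-\epsilon,&\theta>0,\end{cases}$$

where $0<\epsilon<1-q$. This process is MLR.

By Proposition 3.1, the expected utility of adoption is at least as high after a positive signal as after a negative one. A DM who waits can therefore restrict attention to three plans: always adopt, always reject, or follow the signal. The first two are strictly worse than taking the same action immediately.

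Given $\theta_i$, let $D_i$ be the utility of adopting immediately minus the expected utility of following the signal. Then

$$D_i=\hat b(\theta_i)\,(q-p_w(\theta_i))\quad(i=1,2),\qquad D_3=d(\theta_3)+\epsilon\hat g(\theta_3)>0.$$

The choice of $q$ gives $D_1>0$ and $-D_2\,g(\theta_3)>d(\theta_3)b(\theta_2)$. Fix $\epsilon$ small enough that $-D_2\,g(\theta_3)>D_3\,b(\theta_2)$.

Define the decreasing function $\beta(\alpha)=(-D_2-\alpha D_1)/D_3$. Since $\beta(0)g(\theta_3)>b(\theta_2)$, there is an $\alpha_0>0$ with

$$\beta(\alpha_0)g(\theta_3)>\alpha_0b(\theta_1)+b(\theta_2).\tag{6}$$

For $n\ge1$, put $\alpha_n=4^{-n}\alpha_0$. Let $\beta_n=\beta(\alpha_n/2)$ for odd $n$ and $\beta_n=\beta(2\alpha_n)$ for even $n$. Let $\pi_n$ have weights proportional to $(\alpha_n,1,\beta_n)$.

The $\alpha_n$ decrease and the $\beta_n$ increase, with $\beta_n\ge\beta(\alpha_0)>0$. The priors are therefore LR-increasing in $n$, and by (6) adopting is strictly better than rejecting under each of them. Finally, the advantage of adopting over following the signal has the sign of

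$$\alpha_nD_1+D_2+\beta_nD_3=\begin{cases}\alpha_nD_1/2>0,&n\text{ odd},\\-\alpha_nD_1<0,&n\text{ even}.\end{cases}\qquad\square$$

In the example of Section 2.2, $p_w(-80)\approx0.9405$ and $p_w(-50)\approx0.9608$. The last term of (5) is about $0.0049$, so the condition fails, and the pass rate $0.95$ lies in the gap. If the gain of 100 is reduced to 35, the last term rises to about $0.0207$ and the condition holds. Thus monotonicity depends on the possible gains as well as the losses.

## 6. Utility Conditions

### 6.1. Simple Sufficient Conditions

Fix $w$ and put $z=w-c$. The utility lost by losing $y>0$ from wealth $z$ is

$$\ell_z(y)=u(z)-u(z-y).$$

Let $Y$ be the interval of all $y>0$ such that $\theta\le-y$ for some $\theta\in\Theta$. For $y>c$, equation (4) becomes

$$p_w(-y)=\frac{\ell_z(y-c)}{\ell_z(y)}.\tag{7}$$

**Proposition 6.1 (Decreasing Pass Rates).**

(i) *If $p_w$ is decreasing on $\Theta\cap(-\infty,-c)$, the three-point condition holds at $w$. The converse holds if $u$ is concave and $\Theta$ is unbounded above.*

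(ii) *If $\ell_z$ is log-concave on $Y$, then $p_w$ is decreasing on $\Theta\cap(-\infty,-c)$.*

**Proof.** (i) The term subtracted in (5) is nonnegative. If $u$ is concave, comparing chord slopes gives $d(\theta_3)/g(\theta_3)\le c/\theta_3$ for $\theta_3>c$. The term therefore vanishes as $\theta_3\to\infty$.

(ii) Concavity makes $\log\ell_z(y)-\log\ell_z(y-c)$ decreasing in $y$. Now apply (7). □

**Proposition 6.2 (Sufficient Utility Conditions).** *In each of the following cases, $\ell_z$ is log-concave on $Y$, and hence the three-point condition holds at $w$.*

(i) *$u$ is convex.*

(ii) *$u$ is twice differentiable, $u'>0$, and $\rho_u$ is increasing.*

(iii) *$u$ is DARA, $\underline\theta=\inf\Theta$ is finite and negative, and*

$$\tau_u(z+\underline\theta)\ge\tau_u(z)\left(1-e^{\underline\theta/\tau_u(z)}\right),\tag{8}$$

*where the right side is read as $-\underline\theta$ if $\tau_u(z)=\infty$.*

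**Proof.** See Appendix A.2. □

The right side of (8) is at most $\min\{-\underline\theta,\tau_u(z)\}$. This one inequality therefore covers both SU's bound (1) and their separate CARA case. Part (ii) covers utilities outside the DARA class, such as quadratic utility on its increasing range, with no bound on risk tolerance.

### 6.2. Power Utility

Let $u'(w)=w^{-\gamma}$ with $\gamma>0$, and define

$$\psi(t)=\frac{\gamma t^{\gamma-1}-1}{\gamma-1},\qquad r_\gamma=\gamma^{-1/(\gamma-1)}.$$

For $\gamma=1$, take the limits $\psi(t)=1+\ln t$ and $r_1=1/e$. The function $\psi$ is strictly increasing and vanishes at $r_\gamma$.

For these utilities only the lowest wealth level matters, so we obtain an exact result for a fixed horizon.

**Proposition 6.3 (Exact Threshold for Power Utility).** *Let $c>0$, $T\ge2$, and $\Theta=[\underline\theta,\infty)$ with $-w_1<\underline\theta<-c$. The adoption policy is monotonic at $(k,w_k)$ for all $1\le k\le T$ and all MLR signal processes if and only if*

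$$\int_0^c\psi\left(1+\frac{\underline\theta+v}{w_1}\right)dv\ge0.\tag{9}$$

*This holds if $-\underline\theta\le(1-r_\gamma)w_1$ and fails if $-\underline\theta\ge(1-r_\gamma)w_1+c$. For $\gamma=2$, it is equivalent to $-\underline\theta\le w_2/2$.*

**Proof.** See Appendix A.3. □

Table 2 compares this threshold with (1). The ratio of the two limits grows like $\ln\gamma$ as $\gamma\to\infty$.

**Table 2.** Largest Permissible Loss as a Percentage of Wealth, as $c\downarrow0$

| Relative risk aversion $\gamma$ | 1 | 2 | 3 | 6 | 10 |
|---|---|---|---|---|---|
| SU's bound, $1/(1+\gamma)$ | 50.0 | 33.3 | 25.0 | 14.3 | 9.1 |
| Exact threshold, $1-r_\gamma$ | 63.2 | 50.0 | 42.3 | 30.1 | 22.6 |

At the end of their Section 7, SU report numerically refined limits of 12.7% for $\gamma=10$ and 98.3% for $\gamma=2$, for costs below 1% of wealth. Proposition 6.3 improves the first figure. The second, read as a share of wealth before adoption, is too large: the exact limit is one-half, and the example of Section 2.2 is nonmonotonic with a loss of about 79%. None of SU's propositions depends on that figure.

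### 6.3. Unrestricted Stakes

We can also determine which risk-averse DMs need no restriction on the stakes.

**Proposition 6.4 (Monotonicity for All Stakes).** *Let $u$ be strictly increasing and concave on $\mathbb R$, and let $\Theta=\mathbb R$. The adoption policy is monotonic for all horizons, wealth levels, costs, and MLR signal processes if and only if one of the following holds:*

(i) *$u$ is affine;*

(ii) *$\bar u=\sup u$ is finite and $\bar u-u$ is log-concave.*

*A DARA utility has this property if and only if it is CARA.*

**Proof.** See Appendix A.4. □

## 7. Discounting

Delay may be costly because it postpones the benefit. We extend the characterization to this case and then consider several information sources.

### 7.1. Model with Discounting

Following SU's Section 9, we apply utility to net present values, with a per-period discount factor $0<\delta<1$. Let $a>0$ be the factor applied to the current period's cash flows. Then $U_0(w,a,\pi)=u(w)$ and

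$$U_k(w,a,\pi)=\max\begin{cases}\mathbb E_\pi u(w+a\tilde\theta)&\text{(adopt)},\\ u(w)&\text{(reject)},\\ \mathbb E[U_{k-1}(w-ac,\delta a,\Pi(\pi,\tilde x))\mid f(\pi)]&\text{(wait)}.\end{cases}$$

The states of the $T$-period problem are $(w_j,a_j)$, where $a_j=\delta^{T-j}$ and $w_{j-1}=w_j-a_jc$. At state $(w,a)$, define

$$\begin{aligned}b(\theta)&=u(w+a\theta^+)-u(w+a\theta),\\ g(\theta)&=u(w+a\theta^+)-u(w),\\ d(\theta)&=u(w+a\theta^+)-u(w-ac+\delta a\theta^+).\end{aligned}$$

Let $\hat b$ and $\hat g$ be the corresponding functions at $(w-ac,\delta a)$. Put $\kappa=u(w)-u(w-ac)$ and $p=(b-\kappa)/\hat b$. With regret measured against $u(w+a\theta^+)$, properties (P1)–(P3) and recursion (3) continue to hold. We read (5) with these definitions.

Delaying adoption by one period changes final wealth by $-a(c+(1-\delta)\theta)$. As SU observe, delay is therefore costly only when $\theta>\theta_0=-c/(1-\delta)$. Outcomes at or below $\theta_0$ turn out to impose no condition.

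**Proposition 7.1 (Exact Condition with Discounting).** *For a strictly increasing $u$ and $T\ge2$, the following are equivalent.*

(i) *For $2\le j\le T$, inequality (5) holds at $(w_j,a_j)$ for all $\theta_1,\theta_2,\theta_3\in\Theta$ with $\theta_0<\theta_1<\theta_2<-c$ and $\theta_3>0$.*

(ii) *For every MLR signal process and all $1\le k\le j\le T$, the adoption policy at $(w_j,a_j)$ with $k$ periods remaining is monotonic.*

*Both statements hold if $u$ satisfies (i) or (ii) of Proposition 6.2.*

**Proof.** See Appendix A.5. □

In particular, a CARA DM facing MLR signals has a monotonic adoption policy under discounting, whatever her risk tolerance. SU's argument for this case requires a risk tolerance bound when $c>0$.

### 7.2. Multiple Information Sources

Now suppose there is no discounting and that a DM who waits chooses one of finitely many sources. Source $i$ has cost $c_i\ge0$ and likelihood $L_i$. Let $W_n$ be the set of wealth levels reachable from the initial wealth by $n$ purchases.

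**Proposition 7.2 (Exact Condition with Multiple Sources).** *For a strictly increasing $u$, $T\ge2$, and no discounting, the following are equivalent.*

(i) *The three-point condition holds for each cost $c_i$ at every $w\in W_n$ with $0\le n\le T-2$.*

(ii) *For all MLR likelihoods $L_i$, the adoption policy is monotonic at every $(k,w)$ with $w\in W_n$ and $1\le k\le T-n$.*

**Proof.** Recursion (3) now has one waiting term for each source. Given (i), the waiting step in the proof of Proposition 5.1 applies to each term separately, using that source's $d$, $\hat b$, and likelihood. The same induction gives (ii).

If (i) fails for source $i$, give that source the likelihood of Proposition 5.2 and make the others uninformative. With $k=2$, buying an uninformative signal is no better than the best immediate action. Adoption is thus optimal with the prior $\pi_1$ of that proposition and not with $\pi_2$. □

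With both discounting and multiple sources, the same induction gives monotonicity if (5) holds at each reachable state, for each source, for all $\theta_1<\theta_2<-c_i$ and $\theta_3>0$ in $\Theta$. We do not claim that this condition is necessary.

## 8. Conclusions

Whether good news can discourage adoption under some MLR signal process is decided by the simplest version of the problem, with two losses, one gain, and one binary test. If the three-point condition holds at the relevant wealth levels, then longer horizons, richer priors, and richer MLR signals cannot produce a reversal. If it fails, reversals can recur indefinitely along a chain of improving beliefs.

Such reversals do not require a threat of ruin. With relative risk aversion 10, cheap information, and a large enough upside, a possible loss of a quarter of the DM's wealth suffices.

## Appendix A

### A.1. Proofs of Propositions 3.2 and 3.3

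*Proposition 3.2.* Define the reweighted prior $\pi^s=s\pi/\mathbb E_\pi s$. By Bayes' rule,

$$f(x;\pi)\,\mathbb E_{\Pi(\pi,x)}s=\int s(\theta)L(x\mid\theta)\pi(\theta)\,d\theta=f(x;\pi^s)\,\mathbb E_\pi s.$$

Hence $Q(\pi)=\mathbb E[\lambda(\Pi(\pi,\tilde x))\mid f(\pi^s)]$.

If $\pi_2\succeq_{LR}\pi_1$, then $\pi_2^s\succeq_{LR}\pi_1^s$ directly from the definition, and so $f(\pi_2^s)\succeq_{LR}f(\pi_1^s)$. By Proposition 3.1(ii), $\lambda(\Pi(\pi,x))$ is LR-increasing in $\pi$ and increasing in $x$. Therefore

$$Q(\pi_2)\ge\mathbb E[\lambda(\Pi(\pi_1,\tilde x))\mid f(\pi_2^s)]\ge\mathbb E[\lambda(\Pi(\pi_1,\tilde x))\mid f(\pi_1^s)]=Q(\pi_1).\qquad\square$$

*Proposition 3.3.* Choose $\eta\ge0$ in $\Theta$ with $\pi_1(\eta)>0$, and define

$$h(\theta)=\inf\left\{\frac{\pi_2(t)}{\pi_1(t)}:\ t\in\Theta,\ t\ge\min\{\theta,0\},\ \pi_1(t)>0\right\}.$$

This function is nonnegative, increasing, and bounded by $\pi_2(\eta)/\pi_1(\eta)$. For $\theta\ge0$, we have $\pi_2(\theta)\ge h(\theta)\pi_1(\theta)$.

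For $\theta<0$, this holds with equality. If $\pi_1(\theta)>0$, the LR order shows that the infimum is attained at $t=\theta$. If $\pi_1(\theta)=0$, the LR inequality for $\theta$ and $\eta$ gives $\pi_2(\theta)=0$.

Since $\phi\ge0$ for $\theta\ge0$, Fubini's theorem gives

$$\mathbb E_{\pi_2}\phi\ge\mathbb E_{\pi_1}[h\phi]=\int_0^\infty\mathbb E_{\pi_1}[\phi\mathbf 1_{\{h>v\}}]\,dv.$$

Each set $\{h>v\}$ is an upper set, so the integral is nonnegative. □

### A.2. Proof of Proposition 6.2

In case (i), $\ell_z$ is positive and concave, hence log-concave. In the other cases, put $x=z-y$. The condition $(\log\ell_z)''(y)\le0$ is equivalent to

$$\rho_u(x)\,(u(z)-u(x))\le u'(x).\tag{A.1}$$

Case (ii) is the familiar fact that integration preserves log-concavity (see Bagnoli and Bergstrom 2005). Directly, the left side of (A.1) is at most

$$\int_x^z\rho_u(v)u'(v)\,dv=u'(x)-u'(z)<u'(x).$$

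In case (iii), DARA gives $u'(v)\le u'(x)e^{-(v-x)/\tau_u(z)}$ for $x\le v\le z$. Integrating, and using $z-x\le-\underline\theta$ and (8), we obtain

$$\frac{u(z)-u(x)}{u'(x)}\le\tau_u(z)\left(1-e^{\underline\theta/\tau_u(z)}\right)\le\tau_u(z+\underline\theta)\le\tau_u(x).$$

This is (A.1). □

### A.3. Proof of Proposition 6.3

Let $F(y)=\ell_z(y)/\ell_z'(y)$ and $x=z-y$. Then $F(y)=(x-x^\gamma z^{1-\gamma})/(\gamma-1)$ for $\gamma\ne1$, and $F(y)=x\ln(z/x)$ for $\gamma=1$. In both cases, $F'(y)=\psi(1-y/z)$.

By (7), the derivative of $\log p_w(-y)$ in $y$ is $1/F(y-c)-1/F(y)$. It has the sign of

$$I(z,y)=F(y)-F(y-c)=\int_0^c\psi\left(1-\frac{y-v}{z}\right)dv.$$

For $c<y<z$, this expression is continuous, decreasing in $y$, and increasing in $z$. Condition (9) says that $I(w_1,-\underline\theta)\ge0$.

If (9) holds, then $I(w_{j-1},y)\ge0$ for all $j\ge2$ and $c<y\le-\underline\theta$. Each $p_{w_j}$ is then decreasing on $[\underline\theta,-c)$, and Propositions 6.1 and 5.1 give monotonicity.

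If (9) fails, then $p_{w_2}$ is strictly increasing near $\underline\theta$. By Proposition 6.1(i), the three-point condition fails at $w_2$. Proposition 5.2 then gives a nonmonotonic policy at $(2,w_2)$.

The two bounds follow from the sign of the integrand in (9). For $\gamma=2$, we have $\psi(t)=2t-1$, and the integral equals $c(w_2+2\underline\theta)/w_1$. □

### A.4. Proof of Proposition 6.4

Suppose the policy is always monotonic. By Propositions 5.1 and 6.1(i), $\ell_z(y-c)/\ell_z(y)$ is increasing in $y>c$ for all $z$ and $c>0$. For $x+c<z$, compare its values at $y=z-x$ and $y=z-x+c$. With $K=u(z)$, this gives

$$(K-u(x+c))(K-u(x-c))\le(K-u(x))^2.\tag{A.2}$$

Equivalently,

$$K\,[2u(x)-u(x+c)-u(x-c)]\le u(x)^2-u(x+c)u(x-c).\tag{A.3}$$

The bracket is nonnegative by concavity. Let $z\to\infty$. If $\bar u=\infty$, the bracket must vanish for all $x$ and $c$, so $u$ is affine. Otherwise, (A.2) holds with $K=\bar u$. The continuous function $\log(\bar u-u)$ is then midpoint concave, and hence concave.

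Conversely, suppose (ii) holds. Then (A.3) holds for $K=\bar u$, and therefore for every smaller $K$. By (A.2), every $\ell_z$ is log-concave. This is also true in case (i). Propositions 6.1 and 5.1 give monotonicity.

Finally, suppose $u$ is DARA and satisfies (ii). Then $u'$ is log-convex, and by Hölder's inequality so is $\bar u-u(x)=\int_0^\infty u'(x+v)\,dv$. Thus $\log(\bar u-u)$ is affine and $u$ is CARA. Affine utilities are CARA, and every CARA utility satisfies (i) or (ii). □

### A.5. Proof of Proposition 7.1

*Necessity.* If (i) fails, the interval $(\theta_0,-c)$ is nonempty, so $c>0$. On this interval, $0<p<1$. All three points of the violation exceed $\theta_0$, so waiting and then always adopting is strictly worse than adopting immediately. Waiting and then always rejecting is strictly worse than rejecting immediately. With these facts, the proof of Proposition 5.2 applies unchanged, and (ii) fails.

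*Sufficiency.* Let $H=\{\theta\in\Theta:\theta>\theta_0\text{ or }\theta\ge0\}$. Statement (i) is the full three-point condition for the benefit set $H$. The induction in Proposition 5.1 uses only that condition, (P1)–(P3), and (3). It therefore gives monotonicity among priors supported on $H$.

To treat general priors, fix the state $(w,a)$ and the horizon. A *plan* $\sigma$ specifies an action after every signal history. Let $D_\sigma(\theta)$ be $u(w+a\theta)$ minus the expected utility of $\sigma$ given $\theta$. By backward induction, adoption is optimal with $\pi$ if and only if $\int D_\sigma\pi\ge0$ for every plan.

For $\theta\notin H$, delay does not reduce the wealth obtained by adopting, and rejecting is better than adopting at the same date. Hence $D_\sigma\le0$ outside $H$ for every plan.

Suppose adoption is optimal with $\pi_1$, and let $\pi_2\succeq_{LR}\pi_1$. The prior $\pi_1$ gives positive probability to $H$, since otherwise rejecting would be strictly better. Put

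$$K=\inf\{\pi_2(\theta)/\pi_1(\theta):\ \theta\in H,\ \pi_1(\theta)>0\}.$$

Then $\pi_2\ge K\pi_1$ on $H$. Because $H$ is an upper set, the LR order gives $\pi_2\le K\pi_1$ outside $H$.

Define $\nu_1=\pi_1\mathbf 1_H$ and $\nu_2=(\pi_2-K\pi_1)\mathbf 1_H$. For every plan, $\int D_\sigma\nu_1\ge\int D_\sigma\pi_1\ge0$, so adoption is optimal with the normalization of $\nu_1$. For $\theta\le\theta'$ in $H$,

$$\nu_2(\theta')\nu_1(\theta)-\nu_2(\theta)\nu_1(\theta')=\pi_2(\theta')\pi_1(\theta)-\pi_2(\theta)\pi_1(\theta')\ge0.$$

Thus either $\nu_2$ has zero mass or its normalization LR-dominates that of $\nu_1$. In both cases $\int D_\sigma\nu_2\ge0$ for every plan, in the second case by monotonicity on $H$. It follows that

$$\int D_\sigma\pi_2=K\int D_\sigma\pi_1+\int D_\sigma\nu_2+\int_{\Theta\setminus H}D_\sigma\,(\pi_2-K\pi_1)\ge0,$$

since each term is nonnegative. Adoption is therefore optimal with $\pi_2$.

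*The utility conditions.* Put $z=w-ac$. In cases (i) and (ii) of Proposition 6.2, the argument of Appendix A.2 shows that $\log\ell_z$ is increasing and concave wherever it is defined. For $c<y<-\theta_0$,

$$\log p(-y)=\log\ell_z(a(y-c))-\log\ell_z(\delta ay),\qquad a(y-c)<\delta ay.$$

When $y$ increases by $t>0$, the first argument increases by $at$. The second increases by only $\delta at$ and starts from a larger value. The first logarithm therefore rises at least as much as the second. Hence $p$ is decreasing on $\Theta\cap(\theta_0,-c)$, which implies (i). □
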